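# On the Limit Points of Adam-Type Algorithms for Bilevel Optimization: Saddle Traps and a Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop bilevel algorithms rest on time-scale separation. If the upper-level learning rate $\eta$ is much smaller than the lower-level rate $\gamma$, the method should behave like its upper-level optimizer run directly on the hyperobjective. We prove that this principle fails for AdamBO, the algorithm of Gong, Hao and Liu, even with Adam's default momentum parameters.

We give one smooth problem, all of whose local minima are global, on which AdamBO is drawn from a fixed open set to a strict saddle. This happens for all small $\gamma$ and $\eta/\gamma$, provided Adam's stabilizer $\lambda$ is at most a small multiple of $\eta/\gamma$. The order of this condition is sharp.

Such traps also survive bounded, symmetric noise with full-rank covariance. Suppose that $\lambda=0$, the learning rates decay as $t^{-a}$ and $t^{-b}$ with $0<b<a<1$, and upper-level noise occurs with probability $p$ per step. If $p<1-\beta_2^{b/(4a-2b)}$, AdamBO can converge to a nondegenerate strict saddle with probability close to one. If $p$ exceeds this value, it almost surely does not. With exact lower-level solutions, Adam avoids the same saddles for every $p>0$.

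## 1 Introduction

Adam (Kingma & Ba, 2015) is the standard optimizer for transformers. Many tasks built on such models, including meta-learning and hyperparameter optimization, have the bilevel form

$$
\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),
$$

where $g$ is strongly convex in $y$. Gong, Hao and Liu (2025a) proposed AdamBO, which takes one Adam step in $x$ and one SGD step in $y$ per iteration. Their main theorem gives an $\widetilde O(\epsilon^{-4})$ bound for finding an $\epsilon$-stationary point.

That theorem requires $\eta\lesssim\lambda\gamma$, where $\lambda$ is the constant in Adam's denominator. Their experiments use $\lambda=10^{-8}$ and $\eta/\gamma\ge10^{-3}$, and they leave the dependence on $\lambda$ to future work. One would hope that a small ratio $\eta/\gamma$ is enough to make AdamBO act like Adam on $\Phi$. This leads to the following question. **Does time-scale separation make AdamBO select the same solutions as Adam run on the hyperobjective?**

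The answer is no, and the reason is invisible to bounds on $\|\nabla\Phi\|$. Near a critical point, Adam's normalization amplifies small gradients until $x$ reacts faster than $y$, however small $\eta/\gamma$ is. Stability is then decided by the *reversed* ordering of time scales, under which saddles and even local maxima of $\Phi$ can attract. Our contributions are as follows.

- We construct a single problem on which noiseless AdamBO travels from a fixed open set to a strict saddle, for all small $\gamma$ and $\eta/\gamma$, whenever $\lambda\le c\eta/\gamma$ (Theorem 4.1). The saddle ceases to be a trap when $\lambda\ge C\eta/\gamma$ (Proposition 4.2).
- We give a criterion under which AdamBO converges to a critical point despite $\eta_t/\gamma_t\to0$ and nondegenerate noise at both levels (Theorem 4.4). Every nondegenerate critical point of even index, of every smooth objective, meets this criterion in some bilevel representation (Proposition 4.5).
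- We prove the converse for exact lower-level gradients (Theorem 4.6). Together the two theorems locate the transition exactly, in terms of the noise frequency, Adam's $\beta_2$, and the learning-rate exponents.

## 2 Related Work

**Convergence Analysis of Adam.** Reddi et al. (2018) showed that skewed noise can make Adam diverge. Our noise is symmetric, and our limit points are exactly stationary. First-order guarantees under relaxed smoothness appear in Li et al. (2023a) and Jin et al. (2026). We use two known ideas: the comparison of Adam with sign descent (Balles & Hennig, 2018; Zhang et al., 2024), and the averaged Adam vector field (Dereich & Jentzen, 2024). Ferbach et al. (2026) study a different instability of single-level Adam under sparse gradients.

**Avoidance of Saddle Points.** Gradient descent avoids strict saddles from almost every initialization (Lee et al., 2016). Stochastic approximation with nondegenerate noise avoids them almost surely (Pemantle, 1990; Brandière & Duflo, 1996). Staib et al. (2019) and Barakat et al. (2021) prove escape results for single-level adaptive methods. For bilevel problems, Huang et al. (2022) and Chen et al. (2023) escape saddles using perturbations and inner loops, and Bi et al. (2026) study second-order methods. We know of no earlier result on saddle avoidance for single-loop bilevel Adam.

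**Time-Scale Separation.** The two-time-scale principle (Borkar, 1997) underlies single-loop bilevel methods (Hong et al., 2023) and GAN training with Adam (Heusel et al., 2017). For gradient descent ascent, enough separation removes spurious nondegenerate stable points (Jin et al., 2020; Fiez & Ratliff, 2021).

The closest negative result is due to Yang et al. (2022). For each learning-rate ratio, they give a minimax problem on which single-loop adaptive methods fail to converge. Li et al. (2023b) and Gong et al. (2025b) design step sizes that control the ratio. Our quantifiers are in the opposite order: one problem defeats all small ratios, including ratios that tend to zero. The underlying mechanism is a sliding mode, a classical notion in control theory (Utkin, 1977).

## 3 Preliminaries, Notations and Problem Setup

The symbols $c,C$ denote positive constants that may change from line to line. A *strict saddle* is a critical point of $\Phi$ whose Hessian has a negative eigenvalue. Its *index* is the number of negative eigenvalues, and it is *nondegenerate* if the Hessian is invertible.

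A matrix $S$ is *positive stable* if its eigenvalues have positive real parts. By Lyapunov's theorem, there is then a Euclidean norm with

$$
\|(I-\gamma S)y\|_S\le(1-c\gamma)\|y\|_S\qquad(0\le\gamma\le c).\tag{1}
$$

**Assumption 3.1.** We have $f\in C^3$ and $g\in C^4$. The function $g$ is $\mu$-strongly convex in $y$ and jointly $l_{g,1}$-smooth. The maps $\nabla f$ and $\nabla^2g$ are Lipschitz, $\nabla_yf$ is bounded, and $\Phi$ is bounded below.

**Remark:** These conditions imply Assumption 3.2 of Gong et al. (2025a), so our examples lie in their problem class. Theorems 4.4 and 4.6 use only local bounds on $f$, so they also apply under unbounded smoothness.

The Neumann-series hypergradient with $Q$ terms is

$$
Z_Q(x,y)=\nabla_xf-\nabla^2_{xy}g\,\Big[\frac1{l_{g,1}}\sum_{k=0}^{Q-1}\Big(I-\frac{\nabla^2_{yy}g}{l_{g,1}}\Big)^k\Big]\nabla_yf .
$$

We allow $Q=\infty$, in which case $Z_\infty(x,y^*(x))=\nabla\Phi(x)$.

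**Assumption 3.2.** The sample functions are $F=f+\langle\xi,x\rangle$ and $G=g+\langle\zeta,y\rangle$. The upper-level noise is $\xi_t=\sigma I_t\varepsilon_t$, where $\sigma>0$, $I_t\sim\mathrm{Bernoulli}(p)$, and $\varepsilon_t$ is uniform on $\{\pm1\}^{d_x}$. The variables $\zeta_t$ are identically distributed and centered, with $\|\zeta_t\|\le\sigma_g$. All these variables are independent.

**Remark:** This oracle satisfies Assumptions 3.3 and 3.4 of Gong et al. (2025a). The noise $\xi_t$ is bounded and symmetric, with covariance $p\sigma^2I$. For every $p>0$ it excites all directions, as classical avoidance theorems require.

## 4 AdamBO and Limit Point Analysis

### 4.1 Algorithm and Technique Overview

**Algorithm.** Starting from $x_1$, a warm-started $y_1$, and $m_0=v_0=0$, AdamBO iterates

$$
\begin{aligned}
z_t&=Z_Q(x_t,y_t), & y_{t+1}&=y_t-\gamma_t\big(\nabla_yg(x_t,y_t)+\zeta_t\big),\\
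m_t&=\beta_1m_{t-1}+\beta(z_t+\xi_t), & v_t&=\beta_2v_{t-1}+\beta_{\rm sq}(z_t+\xi_t)^2,\\
\hat m_t&=\frac{m_t}{1-\beta_1^t},\quad \hat v_t=\frac{v_t}{1-\beta_2^t}, & x_{t+1}&=x_t-\eta_t\frac{\hat m_t}{\sqrt{\hat v_t}+\lambda}.
\end{aligned}
$$

Here $\beta=1-\beta_1$ and $\beta_{\rm sq}=1-\beta_2$. Operations are coordinatewise, and $0/0=0$. We fix any $0<\beta_1\le\beta_2<1$, which includes the default $(0.9,0.999)$, and set $D=\sqrt{\beta/\beta_{\rm sq}}$.

**Main Challenges.** At $\lambda=0$ the update cannot be linearized at a critical point. Its average over the noise need not even be Lipschitz. Moreover, the local trap shrinks with $\eta/\gamma$, so a global example must steer a fixed open set into a vanishing target.

**Technique Overview.** We split Adam's direction, path by path, into a centered term independent of the iterates, a restoring term, and a small error. For trapping, we show that the restoring term keeps the *estimated* hypergradient near zero. For escape, we build a Lyapunov function that needs no differentiability of the averaged update.

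### 4.2 Main Results

We begin with exact oracles and constant learning rates.

**Theorem 4.1 (Global trap).** *There is a problem with $d_x=3$ and $d_y=2$, satisfying Assumption 3.1, with the following properties.*

1. *$\Phi$ is coercive, its critical points are nondegenerate, and its local minima are global. It has a strict saddle $x^*$ with $\Phi(x^*)-\min\Phi\ge2/3$.*
2. *There are constants $c,C>0$ and an open box $\mathcal B$ at distance $5$ from $x^*$, depending only on $(\beta_1,\beta_2)$, such that the following holds. Suppose that*
$$
0<\gamma\le c,\qquad 0<\eta\le c\gamma,\qquad 0\le\lambda\le c\eta/\gamma,\qquad Q\ge C\ln(\gamma/\eta).
$$
*If $x_1\in\mathcal B$ and $\|y_1-y^*(x_1)\|\le\eta/\gamma$, then noiseless AdamBO satisfies*
$$
\limsup_{t\to\infty}\|x_t-x^*\|\le C\eta/\gamma .
$$
*The same bound holds if $\|x_1-x^*\|\le c\eta/\gamma$ and $y_1=y^*(x_1)$.*

**Proposition 4.2 (Sharpness in $\lambda$).** *Under Assumption 3.1 there is a constant $C$ with the following property. Run noiseless AdamBO with $Q=\infty$, $y_1=y^*(x_1)$, $\gamma\le1/l_{g,1}$ and $\lambda\ge C\eta/\gamma$. Then $\Phi(x_t)\le\Phi(x_1)$ for all $t$, and $\nabla\Phi(x_t)\to0$.*

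**Remark 1:** Every neighborhood of a strict saddle contains points of lower value. From those points, Proposition 4.2 forces all limit points to be critical points of lower value. The trap therefore disappears at $\lambda\asymp\eta/\gamma$. Our results do not conflict with the first-order theorem of Gong et al. (2025a). They show that its condition $\eta\lesssim\lambda\gamma$ marks a real change in the algorithm's behavior.

We now add noise and use the learning rates

$$
\eta_t=\eta_0\tau_t^{-a},\qquad\gamma_t=\gamma_0\tau_t^{-b},\qquad\tau_t=t+t_0,\qquad 0<b<a<1,\tag{2}
$$

with arbitrary $\eta_0,\gamma_0>0$ and $t_0\ge0$. Define $\theta\in[0,\infty]$ by

$$
1-p=\beta_2^{\theta/2}.
$$

Fix a critical point $x^*$ and write $y^*=y^*(x^*)$. In the remaining results, either $Q=\infty$, or $\nabla_yf(x^*,y^*)=0$ and $Q$ is a sufficiently large constant. In both cases $Z_Q(x^*,y^*)=0$.

**Definition 4.3.** At $(x^*,y^*)$, let

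$$
A=\partial_xZ_\infty,\qquad B=\partial_yZ_\infty,\qquad S=\nabla^2_{yy}g-\nabla^2_{yx}g\,A^{-1}B .
$$

We call $x^*$ *reverse-stable* if $A$ is symmetric positive definite and $S$ is positive stable.

The matrix $S$ governs $y$ when $x$ instantly solves $Z_\infty(x,y)=0$. For gradient updates this would be the limit $\eta/\gamma\to\infty$, the opposite of (2).

**Theorem 4.4 (Trapping).** *Let Assumptions 3.1 and 3.2 hold, and let $x^*$ be reverse-stable. Suppose that*

$$
\theta<\frac b{2a-b}\quad\text{if }\sigma_g=0,\qquad\qquad\theta<3-\frac{2a}b\quad\text{if }\sigma_g>0 .
$$

*There are $r,c,C>0$ such that the following holds for all large $t_0$ and all $\lambda\ge0$. If $\|(x_1,y_1)-(x^*,y^*)\|\le c\tau_1^{-r}$, then with probability at least $1-\exp(-t_0^c)$,*

$$
\|x_t-x^*\|\le C\tau_t^{-r}\qquad\text{for every }t\text{ with }\tau_t^{-r}\ge\lambda .
$$

*In particular, when $\lambda=0$ we have $x_t\to x^*$ on this event.*

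**Proposition 4.5 (Which points can be reverse-stable).** *Let $\Phi\in C^3$ be bounded below with Lipschitz gradient, and let $x^*$ be a critical point. Then $\det\nabla^2\Phi(x^*)>0$ if and only if $x^*$ is reverse-stable for some problem that satisfies Assumption 3.1 and has hyperobjective $\Phi$. The problem can be chosen with $g$ quadratic and $\nabla_yf(x^*,y^*)=0$.*

This covers every nondegenerate local maximum in even dimension.

**Theorem 4.6 (Escape).** *Let Assumptions 3.1 and 3.2 hold with $p>0$ and $\sigma_g=0$. Let $x^*$ be a nondegenerate strict saddle. Suppose that at least one of the following holds:*

1. *$\theta>b/(2a-b)$;*
2. *$\lambda>0$;*
3. *$y_t$ is replaced by the exact solution $y^*(x_t)$.*

*Then $\Pr(x_t\to x^*)=0$ for every $t_0$ and every initialization.*

**Remark 2:** For $\lambda=0$ and $\sigma_g=0$, Theorems 4.4 and 4.6 meet at

$$
p_c=1-\beta_2^{\,b/(4a-2b)} .
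$$

With $\beta_2=0.999$, any $p\le1.6\times10^{-4}$ is below $p_c$ for *all* Robbins–Monro exponents $1/2<b<a<1$. Item 3 of Theorem 4.6 shows that the trap requires the lower-level lag.

**Remark 3:** A fixed $\lambda>0$ restores avoidance eventually, but Theorem 4.4 holds the iterates until $\tau_t=\lambda^{-1/r}$. Its proof tolerates small perturbations of $A$ and $B$, so exact symmetry of $A$ is not needed. For minimax problems, $g=-f$ gives $B=0$ and $A=\nabla^2\Phi(x^*)$, so only local minima are reverse-stable.

### 4.3 Proof Sketch

Suppose that $\lambda=0$, $\theta<1$, and the estimated hypergradient has size $\rho$. After $\ell$ steps without noise, the noise contributes at most $\sigma\beta_2^{\ell/2}$ to $\sqrt{\hat v_t}$. This falls below $\rho$ during a fraction of order $\rho^\theta$ of the steps, and in those steps Adam moves at full speed. Its average restoring speed is therefore $\eta\rho^\theta$.

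The lower level moves at speed $\gamma\rho$. So $x$ is the fast variable when $\rho^{1-\theta}\ll\eta/\gamma$. The restoring force also beats diffusion when $\rho^{1+\theta}\gg\eta$. A scale satisfying both conditions exists exactly when $\theta<b/(2a-b)$. Above this threshold, the lag is negligible at every scale above the diffusion scale, and the negative curvature of $\Phi$ expels the iterates.

For Theorem 4.1 we build a valley that gradually becomes a ridge. The valley collects an open set of trajectories. The reversed dynamics then holds them on the ridge until they reach the saddle.

Appendix A contains the common lemmas. Appendices B, C and D prove the noiseless results, the trapping results and the escape theorem, respectively.

## 5 Conclusion

A small learning-rate ratio does not reduce AdamBO to Adam on the hyperobjective. We identified the reversed dynamics responsible for this, the order of the stabilizer that removes the noiseless trap, and the exact noise threshold.

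The stochastic trap is local, and its threshold is proved for the noise of Assumption 3.2, whose atom at zero is used in an essential way. We do not settle the boundary case $p=p_c$, or whether the condition $\theta<3-2a/b$ is sharp under lower-level noise. How often reverse-stable saddles occur in practice is also open.

## A Technical Lemmas

For $1\le j\le t$, define the probability weights

$$
d_{t,j}=\frac{\beta\beta_1^{t-j}}{1-\beta_1^t}\le\beta_1^{t-j},\qquad d^{\rm sq}_{t,j}=\frac{\beta_{\rm sq}\beta_2^{t-j}}{1-\beta_2^t}\le\beta_2^{t-j}.
$$

Since $\beta_1\le\beta_2$, we have $d_{t,j}\le D^2d^{\rm sq}_{t,j}$. For a real sequence $u$, put

$$
\mathsf m_t(u)=\sum_jd_{t,j}u_j,\qquad |u|_t=\Big(\sum_jd^{\rm sq}_{t,j}u_j^2\Big)^{1/2},\qquad\varphi_t(u)=\frac{\mathsf m_t(u)}{|u|_t+\lambda}.
$$

These maps act coordinatewise on vector sequences. The upper-level update is $x_{t+1}=x_t-\eta_t\varphi_t(z+\xi)$.

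**Lemma A.1.**

*(i) We have $|\mathsf m_t(u)|\le D|u|_t$, hence $|\varphi_t(u)|\le D$. Moreover,*

$$
|\varphi_t(u)-\varphi_t(u')|\le2D\min\Big\{1,\frac{|u-u'|_t}{|u|_t+\lambda}\Big\}.
$$

*(ii) Let $\delta>0$. If $|u_{j+1}-u_j|\le\delta$ for all $j<t$ and $|u_t|\ge4\delta/\beta_{\rm sq}+\lambda$, then $\operatorname{sign}(u_t)\varphi_t(u)\ge1/2$.*

*(iii) If $\xi_j\in\{0,\pm\sigma\}$ and $|z_j|\le\sigma/2$ for all $j\le t$, then $|z+\xi|_t\ge\max\{|z|_t,|\xi|_t/2\}$ and*

$$
\Big|\varphi_t(z+\xi)-\varphi_t(\xi)-\frac{\mathsf m_t(z)}{|z+\xi|_t+\lambda}\Big|\le\frac{2D^2}\sigma|z|_t .
$$

*Proof.* (i) Jensen's inequality gives $\mathsf m_t(u)^2\le\sum_jd_{t,j}u_j^2\le D^2|u|_t^2$. The last claim follows from

$$
\varphi_t(u)-\varphi_t(u')=\frac{\mathsf m_t(u-u')+\varphi_t(u')(|u'|_t-|u|_t)}{|u|_t+\lambda}.
$$

(ii) The first two moments of the geometric distribution give $|\mathsf m_t(u)-u_t|\le\delta/\beta_{\rm sq}$ and $|u|_t\le|u_t|+\sqrt2\,\delta/\beta_{\rm sq}$. Substitute these bounds into $\varphi_t$.

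(iii) The first claim holds term by term. If $|\xi|_t=0$, the second is trivial. Otherwise its left side is at most $|\mathsf m_t(\xi)|\,|z|_t/(|\xi|_t|z+\xi|_t)$. Since $|\xi_j|=\xi_j^2/\sigma$, we have $|\mathsf m_t(\xi)|\le D^2|\xi|_t^2/\sigma$, which gives the bound. ∎

Call $t$ a *spike* if $I_t=1$. Write $N_t=\varphi_t(\xi)$ and $V_t=|\xi|_t$. The number $V_t$ is the same in every coordinate and depends only on the spike times.

**Lemma A.2.** *Given the spike times, $N_t=\sum_{j\le t,\,I_j=1}c_{t,j}\varepsilon_j$ with deterministic coefficients $0\le c_{t,j}\le D\beta_1^{(t-j)/2}$. If $t$ is a spike, then $c_{t,t}\ge\beta\sigma/(\sigma+\lambda)$. On any interval of at most $n$ times on which $\eta_t\le\eta$,*

$$
\Pr\Big(\Big\|\sum_t\eta_tN_t\Big\|\ge k\eta\sqrt n\Big)\le Ce^{-ck^2}\qquad(k>0).
$$

*Proof.* We have $c_{t,j}=\sigma d_{t,j}/(V_t+\lambda)$, and $\sigma(d^{\rm sq}_{t,j})^{1/2}\le V_t\le\sigma$ for every spike $j\le t$. This gives both bounds on $c_{t,j}$. In the sum over the interval, each $\varepsilon_j$ has coefficient at most $C\eta$, and the coefficients total at most $C\eta n$. Their squares therefore total at most $C\eta^2n$. Apply Hoeffding's inequality in each coordinate. ∎

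For $p>0$, let $\varphi_\infty$ and $V$ be the stationary versions of $\varphi_t$ and $V_t$. They use an infinite past and the weights $\beta\beta_1^k$ and $\beta_{\rm sq}\beta_2^k$. For a constant $u\in\mathbb R$ and for $\rho>0$, define

$$
h(u)=\mathbb E\,\varphi_\infty(u+\xi),\qquad\omega(\rho)=\mathbb E\,\frac\rho{\rho+V+\lambda}.
$$

Set $\vartheta=\min\{\theta,1\}$ if $\lambda=0$, and $\vartheta=1$ if $\lambda>0$.

**Lemma A.3.** *Fix $p>0$ and $\lambda\ge0$.*

*(i) $\omega$ is increasing and $\omega(\rho)/\rho$ is decreasing. As $\rho\to0$, $\omega(\rho)=\rho^{\vartheta+o(1)}$. For $\rho,\delta\in(0,1]$, we have $\omega(\rho)\ge c\rho$ and $\omega(\delta\rho)\le C\delta^{\vartheta/2}\omega(\rho)$.*

*(ii) For small $u\ne0$, $c\,\omega(|u|)\le\operatorname{sign}(u)h(u)\le C\omega(|u|)$.*

*(iii) Let $\mathbb E_t$ condition on the noise before time $t$. For $|u|\le\sigma/2$, $|\mathbb E_t\varphi_{t+k}(u+\xi)-h(u)|\le Ce^{-ck}$.*

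*Proof.* (i) Monotonicity is clear, and $\omega(\rho)\asymp\rho$ if $\lambda>0$. Let $\lambda=0$. The last spike has age $k$ with probability $p(1-p)^k$, and then $\beta_{\rm sq}\sigma^2\beta_2^k\le V^2\le\sigma^2\beta_2^k$. Hence

$$
\omega(\rho)\asymp\sum_{k\ge0}(1-p)^k\min\{1,\rho\beta_2^{-k/2}\}.
$$

This has order $\rho^\theta$, $\rho\ln(e/\rho)$ or $\rho$ when $\theta<1$, $\theta=1$ or $\theta>1$, respectively. The claims follow.

(ii) By symmetry, $h$ is odd. The upper bound follows by comparing $u+\xi$ with $\xi$ in Lemma A.1(i).

For the lower bound, take $u>0$ and condition on the spike times. Let $v$ be the stationary second-moment average of $u+\xi$, and let $\Theta=1/(\sqrt v+\lambda)$. For a spike of age $k$, let $v_\pm$ and $\Theta_\pm$ be the values obtained by setting $\xi_{-k}=\pm\sigma$. Then

$$
v_+-v_-=4u\sigma\beta_{\rm sq}\beta_2^k,\qquad\sqrt{v_\pm}\ge(1-u/\sigma)V .
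$$

It follows that

$$
0\le\Theta_--\Theta_+=\frac{(v_+-v_-)\Theta_+\Theta_-}{\sqrt{v_+}+\sqrt{v_-}}\le\frac{2u\sigma\beta_{\rm sq}\beta_2^k}{(1-u/\sigma)^2V^2}\cdot\frac{\Theta_++\Theta_-}2 .
$$

Now use $\mathbb E[\xi_{-k}\Theta]=\frac\sigma2\mathbb E[\Theta_+-\Theta_-]$. The momentum weights are at most $\beta$, and the numbers $\sigma^2\beta_{\rm sq}\beta_2^k$ sum over the spikes to $V^2$. Therefore the conditional mean of $\varphi_\infty(u+\xi)$ is at least

$$
\Big(1-\frac\beta{(1-u/\sigma)^2}\Big)u\,\mathbb E\Theta .
$$

Since $\beta<1$ and $\Theta\ge1/(u+V+\lambda)$, the claim follows for small $u$.

(iii) Replacing the entries before time $t$ by a stationary past changes the sequence by at most $C\beta_2^{k/2}$ in the weighted norm. Bias correction changes $\varphi$ by $O(\beta_2^k)$. Except with probability $Ce^{-ck}$, some spike has age at most $k/2$, and then the denominator is at least $c\beta_2^{k/4}$. Apply Lemma A.1(i). ∎

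## B Proofs for Exact Oracles

### B.1 Proof of Theorem 4.1

**The instance.** Write $x=(s,u)\in\mathbb R\times\mathbb R^2$, and set

$$
M=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad J=\begin{pmatrix}3&-2\\-1&1\end{pmatrix},\qquad P=J^{-1}MJ=\begin{pmatrix}-1&2\\-3&4\end{pmatrix}.
$$

The induced $\ell_\infty$ norms of $J$ and $J^{-1}$ are $5$ and $4$. Let $\Gamma_-=\frac{399}{400}I$ and $\Gamma_+=-\operatorname{diag}(5,1)$. The matrix $P\Gamma_-$ is positive stable. So is $P\Gamma_+$, which has trace $1$ and determinant $10$.

Choose three smooth functions on $\mathbb R$.

- The function $\pi$ is even and nondecreasing on $[0,\infty)$. It equals $s^4$ for $|s|\le1/2$ and $1$ for $|s|\ge1$.
- The function $\chi$ is odd, with $0\le\chi'\le1$. It is the identity on $[-2,2]$, and $\chi'=0$ outside $[-3,3]$.
- The function $\psi$ is even and vanishes on $[-1,1]$. The ratio $\psi'(u)/u$ has positive derivative on $(1,2)$ and equals $1$ for $u\ge2$.

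Put $\Gamma(s)=\pi(s)\Gamma_{\operatorname{sign}s}$ and $H(s)=(I-\Gamma(s))^{-1}-I$. The matrix $H$ is diagonal, of class $C^3$, and nonincreasing in $s$. It equals $-\operatorname{diag}(5/6,1/2)$ for $s\ge1$. With $\chi$ acting coordinatewise, define

$$
\begin{aligned}
\Phi(s,u)&=\tfrac12(s-3)^2+\sum_{i=1}^2\big(\tfrac12H_{ii}(s)\chi(u_i)^2+\psi(u_i)\big),\\
g(x,y)&=\tfrac12(y-Ju)^\top M(y-Ju),\\
f(x,y)&=\Phi(x)+\langle\chi(u),\chi(u-J^{-1}y)\rangle .
\end{aligned}
$$

Assumption 3.1 holds, $y^*(x)=Ju$, and the hyperobjective is $\Phi$.

We have $\partial_s\Phi\le s-3$, with equality for $s\ge1$. So every critical point has $s=3$. There, each summand is even in $u_i$ and has a nondegenerate maximum at $0$. It has exactly one positive critical point, which is a nondegenerate minimum in $(1,2)$. Taking $x^*=(3,0,0)$, we get $\Phi(x^*)-\Phi(3,1,1)=2/3$. This proves item 1.

**Step 1: Direction of motion.** Let $R_0=1/(8D)$ and $\mathcal B=(-3,-2)\times(-R_0,R_0)^2$. Put $\rho=c_0\eta/\gamma$. The constant $c_0$ is chosen in Step 3, and the constants of the theorem are chosen after it. The constants $C$ below do not depend on $c_0$.

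The lag $\ell_t=y_t-Ju_t$ satisfies $\ell_{t+1}=(I-\gamma M)\ell_t-J(u_{t+1}-u_t)$. Hence $\|\ell_t\|_\infty\le5D\eta/\gamma$ and $\|y_{t+1}-y_t\|_\infty\le10D\eta$. Since $Z_Q$ is Lipschitz uniformly in $Q$, we get $\|z_{t+1}-z_t\|_\infty\le C\eta$ for all $t$.

For small $c$, Lemma A.1(ii) therefore applies to every coordinate of $z_t$ of modulus at least $\rho/12$. We may also assume $D\eta\le\rho$. Consequently, $s_t$ increases by between $\eta/2$ and $D\eta$ per step until it reaches $3-\rho$. It then stays within $2\rho$ of $3$.

Put $w_t=J^{-1}y_t$ and $e_t=u_t-(I-\Gamma(s_t))w_t$. The lag bound gives $\|u_t-w_t\|_\infty\le2$. So when $\|u_t\|_\infty\le1$, the $u$-part of $z_t$ equals

$$
(I-\Gamma(s_t))^{-1}e_t+J^\top(I-M/l_{g,1})^QJ^{-\top}u_t .
$$

The first matrix is diagonal with entries at least $1/6$. The second term is at most $\rho/12$ by the choice of $Q$. We obtain the following rule.

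> **(R)** If $\|u_t\|_\infty\le1$ and $|e_{t,i}|\ge\rho$, then $u_{t,i}$ moves in the direction $-\operatorname{sign}(e_{t,i})$ by between $\eta/2$ and $D\eta$.

**Step 2: Capture in the valley.** While $s_t\le-1$, we have $e_t=u_t-w_t/400$. For $20\rho\le R\le R_0$, consider the box

$$
\mathcal K(R)=\{\|u\|_\infty\le R,\ \|y\|_\infty\le10R\}.
$$

In this box, $\|w/400\|_\infty\le R/10$. By (R), $|u_i|$ decreases by at least $\eta/2$ whenever $|u_i|\ge R/10+\rho$. Otherwise its next value is at most $R/5$. Also, $y_{t+1,i}$ is a convex combination of $y_{t,i}$ and $(Ju_t)_i$, with weight at least $\gamma$ on the latter.

Thus $\mathcal K(R)$ is invariant. After $\lceil2R/\eta\rceil$ steps we have $\|u\|_\infty\le R/2$, and after $\lceil2/\gamma\rceil$ further steps the state is in $\mathcal K(R/2)$. Starting in $\mathcal K(R_0)$, it enters $\mathcal K(20\rho)$ within

$$
4R_0/\eta+(2/\gamma+2)\log_2(R_0/\rho)<1/(D\eta)
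$$

steps, provided $\eta/\gamma$ is small. At that time $s_t\le-1$ still holds, and $\|w_t\|_\infty\le800\rho$ and $\|e_t\|_\infty\le22\rho$.

**Step 3: Passage to the ridge.** We claim that from then on,

$$
\|e_t\|_\infty\le22\rho,\qquad\pi(s_t)\|w_t\|\le C\rho,\qquad\|w_t\|\le Cc_0 .\tag{3}
$$

First we show that the bound on $e$ through time $t$ implies the other two bounds through time $t+1$. The lower-level update is

$$
w_{t+1}=(I-\gamma P\Gamma(s_t))w_t+\gamma Pe_t .\tag{4}
$$

Measure $w_t$ in the norm (1) for $P\Gamma_-$ while $s_t\le0$, and in the norm for $P\Gamma_+$ afterwards. The single change of norm costs a constant factor. Writing $W_t$ for this norm and $\pi_t=\pi(s_t)$, we have, for some $\kappa>0$,

$$
W_{t+1}\le(1-\kappa\gamma\pi_t)W_t+C\gamma\rho .
$$

Let $s_0=(K\eta/\gamma)^{1/5}$, where $K$ is a large constant. For small $\eta/\gamma$ we have $2D\eta\le s_0\le1/4$. There are three phases.

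- While $s_t\le-s_0$, the sequence $\pi_t$ is nonincreasing. So the bound $W_t\le C\rho/\pi_t$ is preserved.
- The region $|s_t|<s_0$ is crossed in $O(s_0/\eta)$ steps. During the crossing, $W_t\le C\rho/s_0^4+C\gamma\rho s_0/\eta=C(1+K)\rho/s_0^4$.
- For $s_t\ge s_0$, we have $\pi_{t+1}/\pi_t\le1+C\eta/s_0\le1+\kappa\gamma\pi_t/2$ once $K$ is large. Therefore
$$
\pi_{t+1}W_{t+1}\le(1-\kappa\gamma\pi_t/2)\,\pi_tW_t+C\gamma\pi_t\rho ,
$$
so $\pi_tW_t$ stays $O(\rho)$.

In all three phases, $\pi_tW_t\le C\rho$ and $W_t\le C\rho/s_0^4\le Cc_0$.

It remains to propagate the bound on $e$. By (3) and (4), the vector $(I-\Gamma(s_t))w_t$ moves in one step by at most $C\gamma\rho+C\eta\|w_t\|\le Cc_0\eta$. Choose $c_0$ so that this is at most $\eta/2$, and so that (3) implies $\|u_t\|_\infty\le1$. By (R), $|e_{t,i}|$ cannot increase when it is at least $\rho$. Otherwise its next value is at most $3\rho$. This closes the induction.

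Eventually $\pi_t=1$, so (3) gives $\|u_t\|\le C\rho$. Together with $|s_t-3|\le2\rho$, this proves the bound in item 2. If instead $\|x_1-x^*\|\le c\eta/\gamma$ and $y_1=y^*(x_1)$, the same induction starts in the third phase. ∎

### B.2 Proof of Proposition 4.2

Write $\Delta_t=x_{t+1}-x_t$. In each coordinate, $\Delta_t=-\eta W_tm_t$, where

$$
W_t=\frac1{(1-\beta_1^t)(\sqrt{\hat v_t}+\lambda)}\le\frac1{\beta\lambda}.
$$

Since $d^{\rm sq}_{t,t}\le d_{t,t}$, we have $\hat v_t\ge(1-d_{t,t})\hat v_{t-1}$. Also $1-d_{t,t}=\beta_1(1-\beta_1^{t-1})/(1-\beta_1^t)\le\beta_1$. These facts give $\beta_1W_t\le\sqrt{\beta_1}\,W_{t-1}$ for $t\ge2$. Hence

$$
\beta_1W_t|m_tm_{t-1}|\le\tfrac12\beta_1^{3/4}\big(W_tm_t^2+W_{t-1}m_{t-1}^2\big).
$$

Use $\beta z_t=m_t-\beta_1m_{t-1}$ and $1-\beta_1^{3/4}\ge3\beta/4$. Summing over time and coordinates gives

$$
-\sum_{t\le T}\langle z_t,\Delta_t\rangle\ge\frac{3\beta\lambda}{4\eta}\sum_{t\le T}\|\Delta_t\|^2 .
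$$

The lag $\ell_t=y_t-y^*(x_t)$ satisfies $\ell_1=0$ and $\|\ell_{t+1}\|\le(1-\mu\gamma)\|\ell_t\|+C\|\Delta_t\|$. By Young's convolution inequality, $\sum_{t\le T}\|\ell_t\|^2\le C\gamma^{-2}\sum_{t\le T}\|\Delta_t\|^2$.

Under Assumption 3.1, $\Phi$ is smooth and $\|z_t-\nabla\Phi(x_t)\|\le C\|\ell_t\|$. The descent inequality and Cauchy–Schwarz now yield

$$
\Phi(x_{T+1})-\Phi(x_1)\le-\Big(\frac{3\beta\lambda}{4\eta}-\frac C\gamma\Big)\sum_{t\le T}\|\Delta_t\|^2 .
$$

The bracket is positive under the hypothesis. So $\Phi(x_t)\le\Phi(x_1)$, $\Delta_t\to0$ and $\ell_t\to0$. The gradient of $\Phi$ is bounded on sublevel sets, so $\hat v_t$ is bounded. It follows in turn that $m_t\to0$, $z_t\to0$ and $\nabla\Phi(x_t)\to0$. ∎

## C Proofs of the Trapping Results

### C.1 Proof of Theorem 4.4

Translate $(x^*,y^*)$ to the origin. Let $A_0$ be the symmetric matrix $A$ of Definition 4.3. From now on, $A,B,S$ denote the corresponding matrices for $Z_Q$. For large $Q$, the matrix $A_0^{-1}A$ is as close to $I$ as we wish, and $S$ is positive stable. Put $\|z\|_0^2=z^\top A_0^{-1}z$. All $o(\cdot)$ terms refer to $t_0\to\infty$, uniformly in time.

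The hypothesis implies $\theta<1$ and allows us to choose $r$ with

$$
\frac{a-b}{1-\theta}<r<\frac a{1+\theta},\qquad\text{and also }r<\frac b2\text{ if }\sigma_g>0 .
$$

We can then choose $\nu$ with

$$
a-r(1-\theta)<\nu<\min\{b,\,2(a-r)\}.\tag{5}
$$

Let $\rho_t=\tau_t^{-r}$, $n_T=\lceil\tau_T^\nu\rceil$ and $\mathcal I_T=[\max\{1,T-n_T\},T]$. On $\mathcal I_T$, each of $\rho_t,\eta_t,\gamma_t$ is constant up to a factor $1+o(1)$.

**Step 1: A good event.** Define $\bar y_1=0$ and $\bar y_{t+1}=(I-\gamma_tS)\bar y_t-\gamma_t\zeta_t$. For each $T$, the following statements hold except with probability $\exp(-\tau_T^c)$.

- **(E1)** On every subinterval of $\mathcal I_T$, both $\sum\eta_tN_t$ and $\sum\gamma_t\zeta_t$ have norm at most $\tau_T^{-c}\rho_T$.
- **(E2)** $\|\bar y_T\|_S\le\rho_T$.
- **(E3)** If $T>n_T$, then $V_t\le\rho_T$ for at least $c\,n_T\rho_T^\theta/\ln\tau_T$ times $t\in[T-n_T,T)$.

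The bound on $\sum\eta_tN_t$ follows from Lemma A.2 and $\nu<2(a-r)$. The two sums involving $\zeta$ vanish if $\sigma_g=0$. Otherwise their squared coefficients total $O(\gamma_T)$, and Azuma's inequality applies because $r<b/2$.

For (E3), let $\ell=\lceil2\ln(\rho_T/\sigma)/\ln\beta_2\rceil$. After $\ell$ consecutive steps without a spike, $V_t^2\le\sigma^2\beta_2^\ell\le\rho_T^2$. Each of $\lfloor n_T/\ell\rfloor$ disjoint runs is free of spikes with probability $(1-p)^\ell\ge c\rho_T^\theta$. Chernoff's bound applies because $\nu-r\theta>a-r>0$.

By a union bound, all these statements hold together with probability at least $1-\exp(-t_0^c)$. The rest of the proof is deterministic.

**Step 2: The induction.** For constants $K,K'$ chosen below, we prove

$$
\|z_T\|_0\le\rho_T,\qquad\|y_T\|_S\le K\rho_T,\qquad\|x_T\|\le K'\rho_T\tag{6}
$$

for every $T$ with $\rho_T\ge\lambda$. The initialization gives (6) at $T=1$, and also $\|z_1\|_0\le\rho_1/4$. Assume (6) at all times $t<T$. Each step taken at such a time has length $O(\eta_t+\gamma_t\rho_t+\sigma_g\gamma_t)=o(\rho_t)$.

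Taylor expansion gives

$$
\nabla_yg(x_t,y_t)=Sy_t+\nabla^2_{yx}g(0,0)A^{-1}z_t+O(\rho_t^2).
$$

Therefore

$$
\|y_{t+1}-\bar y_{t+1}\|_S\le(1-c\gamma_t)\|y_t-\bar y_t\|_S+C_1\gamma_t\rho_t ,
$$

where $C_1$ is independent of $K$ and $K'$ once $t_0$ is large. Since $b<1$, we have $\rho_{t+1}/\rho_t\ge1-c\gamma_t/2$. Thus $\|y_T-\bar y_T\|_S\le K_1\rho_T$ with $K_1=\max\{1,2C_1/c\}$. By (E2), the second bound in (6) holds with $K=K_1+1$.

Also, $x_T=A^{-1}(z_T-By_T)+O(\rho_T^2)$. For a suitable $K'$, the third bound in (6) follows from the first two. It remains to bound $z_T$.

**Step 3: The restoring term.** Write $\rho=\rho_T$. For $t\in\mathcal I_T$ with $t<T$, put

$$
U_t=\frac{\mathsf m_t(z)}{|z+\xi|_t+\lambda},\qquad k_t=\frac\rho{\rho+V_t}.
$$

The averaging weights decay geometrically, while $\rho_j$ varies polynomially. Hence $|z|_t\le C\rho$ in each coordinate, and $\mathsf m_t(z)=z_t+o(\rho)$. Lemma A.1(iii) and Taylor expansion give

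$$
z_{t+1}=z_t-\eta_tA(U_t+N_t)-\gamma_tB\zeta_t+O(\gamma_t\rho).\tag{7}
$$

By Lemma A.1(i) and (iii), each coordinate of $U_t$ is at most $3D|z|_t/(|z|_t+V_t)$ in modulus. So $\|U_t\|\le Ck_t$. If $\|z_t\|_0\ge\rho/2$, then, using $\lambda\le\rho$,

$$
\langle z_t,U_t\rangle\ge\frac{\|\mathsf m_t(z)\|^2}{C\rho+V_t}-o(\rho)k_t\ge c\rho k_t .
$$

The constants in these two bounds do not depend on $A$. For $A_0^{-1}A$ close enough to $I$, we conclude that

$$
\|z_t\|_0\ge\rho/2\quad\Longrightarrow\quad\langle z_t,A_0^{-1}AU_t\rangle\ge c\rho k_t .\tag{8}
$$

**Step 4: No exit.** Suppose that $\|z_T\|_0>\rho$. Let $s$ be the smallest time in $\mathcal I_T$ such that $\|z_t\|_0\ge\rho/2$ throughout $[s,T]$. Define

$$
\tilde z_t=z_s-\sum_{j=s}^{t-1}\eta_jAU_j .
$$

By (7), (E1) and $\nu<b$, we have $\tilde z_t=z_t+o(\rho)$ on $[s,T]$. Using (8), $\|U_t\|\le Ck_t$ and $\eta_t=o(\rho)$, we obtain

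$$
\|\tilde z_{t+1}\|_0^2\le\|\tilde z_t\|_0^2-c\,\eta_t\rho k_t\qquad(s\le t<T).\tag{9}
$$

The case $s=1$ is impossible, because $\|z_1\|_0\le\rho_1/4$. If $s$ is not the left endpoint of $\mathcal I_T$, then $\|z_s\|_0\le\rho/2+o(\rho)$, and (9) contradicts $\|z_T\|_0>\rho$.

In the remaining case, $s=T-n_T$. By (E3), the total decrease in (9) is at least

$$
c\,\eta_Tn_T\rho^{1+\theta}/\ln\tau_T .
$$

By (5), this exceeds $2\rho^2$ for large $t_0$. But $\|\tilde z_s\|_0^2\le(1+o(1))\rho^2$, a contradiction. This proves (6) and the theorem. ∎

### C.2 Proof of Proposition 4.5

Take $x^*=0$ and $H=\nabla^2\Phi(0)$. Differentiating $Z_\infty(x,y^*(x))=\nabla\Phi(x)$ gives $H=A-B(\nabla^2_{yy}g)^{-1}\nabla^2_{yx}g$. The two Schur complement formulas then give

$$
\det A\,\det S=\det(\nabla^2_{yy}g)\,\det H .
$$

So reverse stability implies $\det H>0$.

Conversely, let $\det H>0$. Work in an orthonormal eigenbasis of $H$, and group its negative eigenvalues in pairs. Define block-diagonal matrices $\Gamma,J,M$ in this basis. On each pair, use the blocks $\Gamma_+,J,M$ of Appendix B.1. On each remaining direction, use the scalar $1$. Then $A:=H\Gamma^{-1}$ is symmetric positive definite. Set

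$$
g=\tfrac12(y-Jx)^\top M(y-Jx),\qquad f=\Phi(x)+\langle\chi(x),(A-H)\chi(x-J^{-1}y)\rangle .
$$

Assumption 3.1 holds, the hyperobjective is $\Phi$, and $\nabla_yf(0,0)=0$. Near the origin, $Z_\infty=\nabla\Phi(x)+(A-H)(x-J^{-1}y)$. Hence $\partial_xZ_\infty(0,0)=A$ and $S=MJ\Gamma J^{-1}$. The latter is similar to a block-diagonal matrix with blocks $P\Gamma_+$ and $1$, so it is positive stable. ∎

## D Proof of Theorem 4.6

Translate $(x^*,y^*)$ to the origin. Put $H=\nabla^2\Phi(0)$ and $\bar z(x)=Z_Q(x,y^*(x))$. Near the origin, $\|\bar z(x)-Hx\|/\|x\|$ is as small as we wish when $Q$ is large. Since $H$ is invertible, Lemma A.3(i) and (ii) give a small neighborhood $\mathcal U$ of $(0,0)$ on which

$$
\langle Hx,h(\bar z(x))\rangle\ge c\|x\|\,\omega(\|x\|),\qquad\|h(\bar z(x))\|\le C\omega(\|x\|).\tag{10}
$$

If $x_t\to0$, then $y_t\to0$ by contraction of the lower-level update. Fix $t_1$, and let $\mathcal A_t$ be the event that $(x_j,y_j)\in\mathcal U$ for all $j\in[t_1,t]$. It suffices to prove $\Pr(\mathcal A_\infty)=0$. On $\mathcal A_t$, the whole history up to time $t$ is bounded by a constant. All asymptotics below refer to $t\to\infty$.

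**Step 1: Scales.** Write $\tau=\tau_t$ and $\eta=\eta_t$. Define the diffusion scale $\rho_0=\rho_0(t)$ by $\rho_0\,\omega(\rho_0)=\eta$, and let $\nu^*=2a\vartheta/(1+\vartheta)\le a$. By Lemma A.3(i),

$$
\rho_0=\tau^{-a/(1+\vartheta)+o(1)},\qquad\omega(\rho_0)=\tau^{-\nu^*/2+o(1)} .
$$

In cases 1 and 2 of the theorem we have $b<\nu^*$. Choose $\nu\in(\nu^*/2,\nu^*)$, with $\nu>b$ in those two cases. Set

$$
n=\lceil\tau^\nu\rceil,\qquad s=\eta^2n/\rho_0^2=n\,\omega(\rho_0)^2 .
$$

Fix $\iota>0$ so small that $s\le\tau^{-6\iota}$ and $n\,\omega(\tau^{-\iota}\rho_0)\ge\tau^\iota$ for large $t$. Finally, put

$$
X=X_t=\frac{x_t}{\rho_0},\qquad\langle X\rangle=\max\{1,\|X\|\},\qquad\rho=\rho_0\langle X\rangle,\qquad\alpha=\frac{\eta n\,\omega(\rho)}\rho .
$$

On $\mathcal A_t$, Lemma A.3(i) gives

$$
c\,\eta n\le\alpha\le s\le\alpha\langle X\rangle .\tag{11}
$$

**Step 2: A good event.** Let $\mathcal J_i=[t-in,t+n]$ and $i_0=2\lceil1/\iota\rceil+3$. Let $\mathcal G_t$ be the event that both of the following hold.

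- **(G1)** On every subinterval of $\mathcal J_{i_0}$, $\|\sum\eta_jN_j\|\le\tau^{-2\iota}\rho_0$.
- **(G2)** For all $\varrho\ge\tau^{-\iota}\rho_0$, $\sum_{j\in\mathcal J_{i_0}}\varrho/(\varrho+V_j+\lambda)\le Cn\,\omega(\varrho)$.

We claim that $\Pr(\mathcal G_t^c)\le\exp(-\tau^c)$. For (G1), use Lemma A.2 and $\eta\sqrt n\le\tau^{-3\iota}\rho_0$.

For (G2), let $\ell_j$ be the age of the last spike at time $j$, truncated at $\ell=\lceil C\ln\tau\rceil$. The $j$th summand is at most a constant times $\varrho/(\varrho+\sigma\beta_2^{\ell_j/2}+\lambda)$. These variables lie in $[0,1]$ and have means at most $C\omega(\varrho)$. They are independent within each residue class modulo $\ell+1$. Apply Chernoff's bound to each class and each dyadic $\varrho\le1$. The case $\varrho>1$ is trivial.

**Step 3: The lag is negligible.** Work on $\mathcal A_t\cap\mathcal G_t$. Let $R_i$ be the larger of $\rho$ and $\max_{j\in\mathcal J_i}\|(x_j,y_j)\|$. Since $\eta n=o(1)$ and the lower-level update contracts, $R_{i_0}\le C$.

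For $j\in\mathcal J_{i-1}$ we have $|z|_j\le CR_i$ in each coordinate, because times before $\mathcal J_i$ contribute $O(\beta_2^{n/2})$. Lemma A.1(i) gives

$$
\|\varphi_j(z+\xi)-N_j\|\le\frac{CR_i}{R_i+V_j+\lambda}.
$$

By (G1) and (G2), the oscillation of $x$ on $\mathcal J_{i-1}$ is at most

$$
\tau^{-2\iota}\rho_0+C\eta n\,\omega(R_i)\le C\tau^{-2\iota}R_i .
$$

In cases 1 and 2,

$$
\|y_{j+1}-y^*(x_t)\|\le(1-\mu\gamma_j)\|y_j-y^*(x_t)\|+C\gamma_j\|x_j-x_t\| .
$$

Since $\nu>b$, this gives $\|y_j-y^*(x_t)\|\le C\tau^{-2\iota}R_i$ on $\mathcal J_{i-2}$. In case 3, the same bound follows from Lipschitz continuity of $y^*$.

Thus $R_{i-2}\le C\rho+C\tau^{-2\iota}R_i$. Iterating from $i_0$ gives $R_3\le C\rho$. The bounds for $i=3$ then yield $\|z_j-\bar z(x_t)\|\le C\tau^{-2\iota}\rho$ on $\mathcal J_1$. Hence $|z-\bar z(x_t)|_j\le\tau^{-\iota}\rho$ for $j\in[t,t+n]$.

Apply Lemma A.1(i) and (G2) at the scales $\tau^{-\iota}\rho$ and $\rho$. Since $\omega(\tau^{-\iota}\rho)=o(\omega(\rho))$, we obtain two expansions:

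$$
\begin{aligned}
x_{t+n}-x_t&=-\sum_{j=t}^{t+n-1}\eta_j\,\varphi_j(\bar z(x_t)+\xi)+o(\alpha\rho),\\
x_{t+n}-x_t&=-\sum_{j=t}^{t+n-1}\eta_jN_j+O(\alpha\rho).
\end{aligned}\tag{12}
$$

**Step 4: Moments of one block.** Let $\Delta=(X_{t+n}-X_t)\mathbf 1_{\mathcal G_t}$. We have $\rho_0(t+n)/\rho_0(t)=1+O(n/\tau)$. Since $a<1$, this change of scale contributes only $o(\alpha\langle X\rangle)$.

By Markov's inequality, outside an event of probability $\exp(-\tau^c/2)$, the conditional probability of $\mathcal G_t^c$ given the past is at most $\exp(-\tau^c/2)$. Call such a past *typical*. All quantities involved are bounded by powers of $\tau$. For a typical past, the indicator therefore has a negligible effect on conditional moments.

For a typical past in $\mathcal A_t$, the first line of (12) and Lemma A.3(iii) give

$$
\mathbb E_t\Delta=-\frac{\eta n}{\rho_0}\,h(\bar z(x_t))+o(\alpha\langle X\rangle).\tag{13}
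$$

Here the error $O(\eta/\rho_0)$ from Lemma A.3(iii) is absorbed because $n\,\omega(\rho)\to\infty$.

By Lemma A.2 and $p>0$, the conditional second-moment matrix of $\sum_{j=t}^{t+n-1}\eta_jN_j$ lies between $c\eta^2nI$ and $C\eta^2nI$. The second line of (12) and (G1) therefore give

$$
\|\Delta\|=o(\langle X\rangle),\qquad\mathbb E_t\|\Delta\|^2\le Cs+C\alpha^2\langle X\rangle^2 .\tag{14}
$$

They also give constants $c_2,C_2>0$ such that, for $X$ in any fixed ball and $t$ large enough,

$$
c_2sI\preceq\mathbb E_t\Delta\Delta^\top\preceq C_2sI .\tag{15}
$$

These two constants do not depend on the ball.

**Step 5: A Lyapunov function.** Let $v$ be a unit eigenvector of $H$ with negative eigenvalue. Define

$$
W(X)=\tfrac12X^\top HX-\Lambda\Big(\sqrt{1+\langle v,X\rangle^2}-1\Big).
$$

Then $\|\nabla W\|\ge\|HX\|$, $\|\nabla W-HX\|\le\Lambda$, and $\nabla^2W(0)=H-\Lambda vv^\top$. Fix $\Lambda$ so large that

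$$
\operatorname{tr}\big(\Sigma\,\nabla^2W(0)\big)\le-1\qquad\text{whenever }c_2I\preceq\Sigma\preceq C_2I .\tag{16}
$$

We next slow the growth of $W$. With $q=(1-a)/4$, $Y=1+\|X\|^2$ and a small $\delta>0$, let

$$
L(X)=W\,(W^2+\delta Y^2)^{-(1-q)/2}.
$$

Differentiation gives $\nabla L=\kappa_1(\nabla W+\kappa_2X)$, where

$$
\kappa_1=\frac{qW^2+\delta Y^2}{(W^2+\delta Y^2)^{(3-q)/2}},\qquad|\kappa_2|=\frac{2(1-q)\delta|W|Y}{qW^2+\delta Y^2}\le\sqrt{\delta/q}.
$$

The function $L$ is homogeneous of degree $q$ in $(W,Y)$, and $|W|\le CY$. Hence

$$
\kappa_1\asymp Y^{q-1},\qquad|L|\le CY^q,\qquad\|\nabla^2L\|\le CY^{q-1}.
$$

For small $\delta$, the gradient of $L$ vanishes only at $0$. Moreover, $\nabla^2L(0)=\kappa_1(0)\nabla^2W(0)$.

*Far from the origin.* For $\|X\|\ge1$, (10) and (13) give

$$
\langle HX,\mathbb E_t\Delta\rangle\le-c\alpha\|X\|^2,\qquad\|\mathbb E_t\Delta\|\le C\alpha\|X\| .
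$$

Fix $\delta$ small enough that the $\kappa_2$ term cancels at most half of this decrease. Taylor's formula, (11) and (14) yield

$$
\mathbb E_tL(X+\Delta)-L(X)\le\kappa_1\alpha\big(-c\|X\|^2+C\|X\|+o(1)\|X\|^2\big).
$$

So there is a constant $R$ such that this is at most $-c\,\eta n$ whenever $\|X\|\ge R$.

*Near the origin.* Choose a smooth concave function $\Psi$ whose derivative lies between two positive constants. Require $\Psi''=-\Lambda'\Psi'$ on an interval containing $L(\{\|X\|\le R+1\})$, where $\Lambda'$ is chosen below. For $\|X\|\le R$, Taylor's formula shows that $\mathbb E_t\Psi(L(X+\Delta))-\Psi(L(X))$ equals

$$
\Psi'(L)\Big[\langle\nabla L,\mathbb E_t\Delta\rangle+\tfrac12\mathbb E_t\Delta^\top\nabla^2L\,\Delta-\tfrac{\Lambda'}2\mathbb E_t\langle\nabla L,\Delta\rangle^2\Big]+o(s).
$$

In this ball $\|\mathbb E_t\Delta\|\le Cs$. By (15) and (16), the first two terms in the bracket total at most $-cs$ on a small ball around $0$ that does not depend on $\Lambda'$. On the rest of $\{\|X\|\le R\}$ they total at most $Cs$, while $\|\nabla L\|$ is bounded below. By (15), a large $\Lambda'$ makes the bracket at most $-cs$ there too.

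Concavity of $\Psi$ preserves the decrease for $\|X\|\ge R$. Thus, for every typical past in $\mathcal A_t$ and all large $t$,

$$
\mathbb E_t\Psi(L(X+\Delta))-\Psi(L(X))\le-c\,\eta n .\tag{17}
$$

**Step 6: Conclusion.** Start at a large time $T_1$, and set $T_{k+1}=T_k+n(T_k)$. The events $\mathcal A_{T_k}$ decrease, so the sum

$$
\sum_{k<K}\mathbf 1_{\mathcal A_{T_k}}\big[\Psi(L(X_{T_{k+1}}))-\Psi(L(X_{T_k}))\big]
$$

telescopes. Its modulus is at most $C\tau_{T_K}^{2q}$, because $\|X_t\|\le C\tau_t$ at the times involved.

Atypical pasts and the events $\mathcal G_t^c$ contribute a summable error to its expectation. By (17), that expectation is at most

$$
C-c\Pr(\mathcal A_\infty)\sum_{k<K}\eta_{T_k}n(T_k).
$$

The last sum has order $\tau_{T_K}^{1-a}=\tau_{T_K}^{4q}$. Hence $\Pr(\mathcal A_\infty)\le C\tau_{T_K}^{-2q}$ for all large $K$, and so $\Pr(\mathcal A_\infty)=0$. ∎
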